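\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\title{Kolmogorov Complexity and the Newton Body of a Cellular Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{theor}{Theorem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\begin{document}
\begin{abstract}
Let $\tau$ be a surjective cellular automaton over $\Z^d$ with a finite alphabet. By the Garden of Eden theorem, the information that $\tau$ destroys in a region is at most proportional to the boundary. We find the asymptotics of this loss for convex regions and random configurations. We attach to $\tau$ a compact convex set $N(\tau)\subset\R^d$ and prove that $N(\sigma\circ\tau)=N(\sigma)+N(\tau)$. For $d\ge2$, a convex body $K$ and a uniformly distributed $x$, the Kolmogorov complexity of $x|_{nK}$ given its domain and $\tau(x)$, divided by $n^{d-1}$, converges in mean to $d$ times the mixed volume $V(K,\dots,K,N(\tau))$. If $K$ is a rational polytope and $\tau(x)$ is given only within distance $\sqrt n$ of $nK$, the convergence holds for every Martin-L\"of random $x$. The set $N(\tau)$ extends Hedlund's degree and the Welch indices to all dimensions, and the Newton polytope to nonlinear automata. It is defined and additive over every countable amenable group with a homomorphism onto $\Z^d$. It need not be a polytope.
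\end{abstract}
\maketitle
keywords: Kolmogorov complexity, cellular automata, Garden of Eden theorem, Welch indices, mixed volume

\section{Introduction}

Suppose $A$ is a finite alphabet with at least two letters and $\tau$ is a cellular automaton on $A^{\Z^d}$. For a configuration $x$ and a given finite set $F$, the conditional Kolmogorov complexity
\[
C(x|_F\mid\tau(x))
\]
measures how much information about $x|_F$ the automaton has destroyed. Alpeev \cite{Alp} proved that an automaton preserves the complexity per cell of every configuration exactly when it is surjective. His theorem holds over infinite computable amenable groups, along F\o lner sets of negligible complexity. Thus a surjective automaton loses nothing at the order of the volume. The Garden of Eden theorem in fact bounds the loss by a constant times the size of the boundary (proposition \ref{uniform}; see \cite{MST,Ta} for bounds of this kind on entropy). We determine the loss at the order of the boundary, and show that it is governed by a convex set.

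To every surjective $\tau$ we attach a nonempty compact convex set $N(\tau)\subset\R^d$, possibly with empty interior, which we call its \emph{Newton body}. Composition of automata becomes Minkowski addition:
\begin{equation}\label{add}
N(\sigma\circ\tau)=N(\sigma)+N(\tau).
\end{equation}
For $d\ge2$ and every convex body $K$,
\begin{equation}\label{law}
\frac{C(x|_{nK}\mid\tau(x))}{n^{d-1}}\longrightarrow
\lim_{\varepsilon\downarrow0}\frac{\vol(K+\varepsilon N(\tau))-\vol K}{\varepsilon}
\end{equation}
in $L^1$ of the uniform Bernoulli measure. When $K$ is a rational polytope and $\tau(x)$ is replaced by its restriction to the $\sqrt n$-neighbourhood of $nK$, the convergence holds for every Martin-L\"of random $x$. With the whole of $\tau(x)$ in the condition we do not prove pointwise convergence, but the upper limit has the stated value almost everywhere. Formula \eqref{add} and the entropy version of \eqref{law} hold over any countable amenable group with a fixed homomorphism onto $\Z^d$.

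The closest earlier results concern two special classes of automata. The first is $d=1$. There a surjective automaton has a degree, the number of preimages of a typical configuration, and two Welch indices. All three are multiplicative under composition (Hedlund \cite{Hed}, sections 14 and 15). Kari \cite{Kari} used an index of this type to study reversible automata, and Helvik, Lindgren and Nordahl \cite{HLN} described an information current for surjective automata on the line. For $d\ge2$ a typical configuration may have uncountably many preimages, so the counting behind Hedlund's theory is not available. We show that for $d=1$ the Welch indices give the endpoints of $N(\tau)$, and the logarithm of the degree is its length. So \eqref{add} is Hedlund's multiplicativity in all dimensions.

The second class consists of linear and permutive automata, where a convex set is visible in the rule. Einsiedler and Ward \cite{EW} studied half-space entropies of algebraic actions and proved an addition formula for them. Burguet \cite{Bur} used mixed volumes to compute the growth of the dynamical entropy of permutive automata on large convex windows. Kielak \cite{Kie} proved that the determinant of a matrix over twisted Laurent polynomials has a Newton polytope, although a priori it has only a formal difference of two. For a linear automaton over $\F_q$, our $N(\tau)$ is $\log q$ times the Newton polytope of the determinant, which explains the name. In general it cannot be read from the memory set. We exhibit a planar automaton with twelve letters whose Newton body is a lens bounded by two arcs of hyperbolas.

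The support function of $N(\tau)$ is defined as a flux of information through a hyperplane. The main difficulty is that remote parts of $\tau(x)$ may carry information about $x|_{nK}$. We show that this information is negligible, first for cubes and then for all rational polytopes. It follows that the total flux through the boundary of $K$ increases with $K$, and this forces convexity. The last step is an idea from McMullen's work on monotone valuations \cite{McM}. The study of entropy as a geometric function of a region goes back to Milnor \cite{Mil}, and the flux is analogous to the line tension used in the physics of quantum circuits \cite{JHN}.

The plan is as follows. Sections \ref{s:convex}, \ref{s:kolm} and \ref{s:ca} collect what we need about convex bodies, complexity and automata. In section \ref{s:body} we construct the Newton body and prove theorem \ref{body}, which contains \eqref{add} and the entropy formula. Section \ref{s:ex} gives examples and consequences. In section \ref{s:main} we pass from entropy to complexity and end with theorem \ref{main}, the precise form of \eqref{law}.

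\section{Convex bodies}\label{s:convex}

\begin{deff}
A convex body is a compact convex subset of $\R^d$ with nonempty interior. A rational polytope is a convex body that is the convex hull of finitely many points of $\Q^d$. For a convex body $K$ and a nonempty compact convex set $N$ put
\[
h_N(u)=\max_{v\in N}u\cdot v,\qquad
\Per(K,N)=\lim_{\varepsilon\downarrow0}\frac{\vol(K+\varepsilon N)-\vol K}{\varepsilon}.
\]
\end{deff}

We always write a rational polytope as
\[
K=\{z: u_i\cdot z\le\beta_i\text{ for all }i\},
\]
where $u_1,u_2,\dots$ are the primitive integer outer normals of its facets. We denote by $\alpha_i$ the $(d-1)$-dimensional volume of the $i$-th facet divided by $|u_i|$, and call $\alpha_iu_i$ the area vector of the facet. For $d=1$ this means $\alpha_i=1$.

\begin{prop}\label{convex}
The following hold.
\begin{enumerate}
\item The map $N\mapsto h_N$ is a bijection from nonempty compact convex sets to positively homogeneous subadditive functions on $\R^d$, and $h_{N+N'}=h_N+h_{N'}$.
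\item $\Per(K,N)$ is $d$ times the mixed volume $V(K,\dots,K,N)$ and is continuous in $K$. For a rational polytope it equals $\sum_i\alpha_ih_N(u_i)$.
\item Every convex body can be approximated from inside and from outside by rational polytopes.
\item If $N+N'$ is a polytope, then so is $N$.
\end{enumerate}
\end{prop}

\begin{proof}
See \cite{Sch}, chapters 1, 3 and 5.
\end{proof}

\begin{prop}\label{monotone}
Let $\varphi$ be a real function on the primitive vectors of $\Z^d$. Suppose that $c(K)=\sum_i\alpha_i\varphi(u_i)$ is nonnegative and nondecreasing under inclusion of rational polytopes. Then there is a unique nonempty compact convex set $N$ with $h_N=\varphi$ on primitive vectors.
\end{prop}

\begin{proof}
Extend $\varphi$ to $\Q^d$ by positive homogeneity, so that $c(K)$ is the sum of $\varphi$ over the area vectors. Let $w_1,\dots,w_d$ be a basis of $\Q^d$. The parallelepiped $Q=\{z:0\le w_j\cdot z\le1\text{ for all }j\}$ has area vectors $\pm Jw_j$, where $J=\vol Q$. Hence $\sum_j(\varphi(w_j)+\varphi(-w_j))\ge0$. Multiplying $w_2,\dots,w_d$ by a positive rational that tends to zero, we get $\varphi(w_1)+\varphi(-w_1)\ge0$. This gives subadditivity on collinear vectors.

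If $d\ge2$, the prism $Q\cap\{(w_1+w_2)\cdot z\le1\}$ has area vectors $-Jw_1$, $-Jw_2$, $J(w_1+w_2)$ and $\pm Jw_j/2$ for $j\ge3$. Comparing it with $Q$, we get
\[
\varphi(w_1+w_2)\le\varphi(w_1)+\varphi(w_2)+\frac12\sum_{j\ge3}(\varphi(w_j)+\varphi(-w_j)).
\]
Shrinking $w_3,\dots,w_d$ removes the last sum. So $\varphi$ is subadditive on $\Q^d$. In particular $|\varphi(u)-\varphi(v)|\le\|u-v\|_1\max_j|\varphi(\pm e_j)|$. Thus $\varphi$ has a unique continuous extension to $\R^d$, and proposition \ref{convex} applies to it.
\end{proof}

\begin{prop}\label{concave}
Let $k\ge1$, and let $f:\{k,k+1,\dots\}^d\to[0,\infty)$ be concave in each variable. Suppose that $f(n_1,\dots,n_d)\ge\delta_i\prod_{j\ne i}n_j$ for each $i$, where the $\delta_i$ are real constants. Then
\[
f(n_1,\dots,n_d)\ge\sum_i\delta_i\prod_{j\ne i}(n_j-k).
\]
\end{prop}

\begin{proof}
We use induction on $d$, the case $d=1$ being the hypothesis. The increments of $f$ in $n_1$ decrease to $f'(n_2,\dots,n_d)=\lim_{n_1\to\infty}f/n_1\ge0$. Therefore
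\[
f(n_1,\dots,n_d)\ge f(k,n_2,\dots,n_d)+(n_1-k)f'(n_2,\dots,n_d).
\]
The first summand is at least $\max(0,\delta_1\prod_{j\ne1}n_j)\ge\delta_1\prod_{j\ne1}(n_j-k)$. The function $f'$ satisfies the hypothesis in $d-1$ variables, with constants $\delta_2,\dots,\delta_d$.
\end{proof}

\section{Kolmogorov complexity}\label{s:kolm}

Logarithms are binary, and $a=\log|A|$ throughout. A word is a map from a finite set of cells to $A$. For $K\subset\R^d$ we write $x|_K$ for the restriction of $x$ to $K\cap\Z^d$.

We write $C(U\mid V)$ for the plain conditional complexity \cite{LV}. The condition may be an infinite configuration, used as an oracle. Our words depend on a parameter $n$. \emph{The number $n$ and the domains of the words are always included in the condition} and are omitted from the notation.

Let $\nu$ be the uniform Bernoulli measure. A set of configurations is effectively open if it is the union of an enumerable family of cylinders.

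\begin{prop}\label{tools}
The following hold.
\begin{enumerate}
\item If $O_n\subset A^{\Z^d}$ are effectively open uniformly in $n$, and $\sum\nu(O_n)<\infty$, then a Martin-L\"of random configuration lies in only finitely many $O_n$.
\item If a function $f$ of $M$ independent variables changes by at most $c$ when one variable is changed, then $\Pr(|f-\E f|\ge t)\le2\exp(-2t^2/(Mc^2))$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) is Solovay's criterion, see \cite{DH}, section 6.2. (2) is the bounded differences inequality \cite{McD}.
\end{proof}

\begin{prop}\label{coding}
For each $n$ let $U$ be a random word on a fixed domain of at most $\ell$ cells, where $\ell\ge2$, and let $V$ be a random word or configuration. Put $I=-\log\Pr(U\mid V)$, the conditional probability being evaluated at the outcome.
\begin{enumerate}
\item For $t\ge0$ we have $\Pr(C(U\mid V)<I-t)=O(\ell\,2^{-t})$. Consequently $\E\,C(U\mid V)\ge\E I-O(\log\ell)$.
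\item If $V$ is a word, and the conditional probabilities are rational numbers computable uniformly in $n$, then $C(U\mid V)\le I+O(1)$ for every outcome.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Fix $V$. The complexity takes $O(\ell)$ values. At most $2^j$ words have complexity $j$, and each of them that satisfies the inequality has conditional probability below $2^{-j-t}$. Sum over $j$. The bound on the mean follows by integrating over $t$.

(2) List the words in decreasing order of conditional probability. The position of $U$ in this list is at most $2^I$.
\end{proof}

\section{Cellular automata}\label{s:ca}

Let $G$ be a countable amenable group. It acts on $A^G$ by $(gx)(g')=x(g^{-1}g')$ and preserves $\nu$.

\begin{deff}
A cellular automaton with finite memory set $S\subset G$ and rule $\mu:A^S\to A$ is the map $\tau(x)(g)=\mu((g^{-1}x)|_S)$. It is pre-injective if distinct configurations that differ in finitely many cells have distinct images. It is reversible if it has an inverse that is a cellular automaton.
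\end{deff}

\begin{theor}[The Garden of Eden theorem]\label{goe}
A cellular automaton on $A^G$ is surjective if and only if it is pre-injective. In this case it preserves $\nu$.
\end{theor}

\begin{proof}
See \cite{CAG}, theorem 5.8.1. For the statement on the measure, which in this generality is due to Meyerovitch, see \cite{Bar}.
\end{proof}

Fix a surjective homomorphism $\pi:G\to\Z^d$, $d\ge1$, with kernel $L$. When $G=\Z^d$ we take $\pi$ to be the identity. Let $\tau$ and $\sigma$ be surjective automata, and let $x$ have distribution $\nu$. For $z\in\Z^d$ consider the variables
\[
X_z=x|_{\pi^{-1}(z)},\qquad Y_z=\tau(x)|_{\pi^{-1}(z)},\qquad Z_z=\sigma(\tau(x))|_{\pi^{-1}(z)}.
\]
For $F\subset\R^d$ put $X_F=\{X_z:z\in F\cap\Z^d\}$, and similarly for $Y$ and $Z$. A letter without a subscript denotes the whole family.

\begin{deff}
For a finite family $\mathcal U$ of these variables, $H(\mathcal U)$ is the Kolmogorov--Sinai entropy of the action of $L$ on the factor generated by $\mathcal U$. For an arbitrary family $\mathcal V$, $H(\mathcal U\mid\mathcal V)$ is the infimum of $H(\mathcal U\cup\mathcal V')-H(\mathcal V')$ over finite $\mathcal V'\subset\mathcal V$.
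\end{deff}

For $G=\Z^d$ these are the usual Shannon entropy and conditional entropy of letters.

\begin{prop}\label{rules}
The following hold.
\begin{enumerate}
\item $H(\mathcal U\mid\mathcal V)$ is nonnegative and nonincreasing in $\mathcal V$, and the chain rule $H(\mathcal U,\mathcal U'\mid\mathcal V)=H(\mathcal U\mid\mathcal V)+H(\mathcal U'\mid\mathcal U,\mathcal V)$ holds.
\item $H$ is invariant under simultaneous translation of all the subscripts.
\item $H(X_F)=H(Y_F)=a|F|$ for finite $F\subset\Z^d$.
\item If $S$ is a memory set of $\tau$, then $H(Y_z\mid X_{z+\pi(S)})=0$.
\item The entropies of the pair $(Y,Z)$ equal those of the pair $(X,Y)$ defined with $\sigma$ in place of $\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $g_z\in\pi^{-1}(z)$ and a two-sided F\o lner sequence $\Phi_j$ in $L$. Restrict each variable of $\mathcal U$ with subscript $z$ to $\Phi_jg_z$. Then $H(\mathcal U)$ is the limit of the joint Shannon entropy of these restrictions divided by $|\Phi_j|$. So (1) follows from the same properties of Shannon entropy, while (3) and (5) hold because $\tau$ preserves $\nu$.

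An element $g\in G$ translates the subscripts by $\pi(g)$. It conjugates the action of $L$ to the same action composed with an automorphism of $L$, and this does not change entropy. This proves (2). Finally, $Y_z$ is a function of $X_{z+\pi(S)}$, which gives (4).
\end{proof}

We use these rules without further reference. They imply that $F\mapsto H(X_F\mid\mathcal V)$ is nondecreasing and submodular. They also imply that a variable of zero conditional entropy may be added to a condition without effect.

\section{Entropy and the Newton body}\label{s:body}

Let $u\in\Z^d$ be primitive. Write $z'\prec_uz$ if $u\cdot z'<u\cdot z$, or if $u\cdot z'=u\cdot z$ and $z'$ precedes $z$ lexicographically. This order is translation invariant. Put $W=\{z:u\cdot z\le0\}$.

\begin{deff}
For $t\in\Z$ take any $z\in\Z^d$ with $u\cdot z=t$, and put
\[
\psi_u(t)=H\bigl(Y_z\mid Y_{\{z':\,z'\prec_uz\}},\,X_W\bigr).
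\]
Let $\psi_u^R(t)$ be the same entropy with the condition restricted to subscripts within distance $R$ of $z$. For $m\ge0$ put
\[
\varphi_m(u)=\sum_{t\le m}\psi_u(t)-am.
\]
The flux of $\tau$ in the direction $u$ is $\varphi(u)=\lim_{m\to\infty}\varphi_m(u)$.
\end{deff}

These quantities do not depend on the choice of $z$, and $\psi_u^R(t)$ decreases to $\psi_u(t)$ as $R\to\infty$. We have $0\le\psi_u(t)\le a$, and
\begin{equation}\label{vanish}
\psi_u(t)=0\quad\text{for}\quad t\le-\max_{s\in S}u\cdot\pi(s).
\end{equation}
So $\varphi_m(u)$ is finite and nonincreasing in $m$, and $\varphi(u)$ exists in $[-\infty,\infty)$.

We first compute the entropy of a polytope by revealing the image one layer at a time. Let $u_i$ be the facet normals of a rational polytope, and let $b_i$ be integers. Fix an integer $\rho\ge1$ with $\rho\ge|u_i\cdot\pi(s)|$ for all $i$ and all $s\in S$. Put
\begin{align*}
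P_t&=\{z\in\Z^d:u_i\cdot z\le b_i+t\text{ for all }i\},\\
T_{t,i}&=\{z\in P_t:u_i\cdot z=b_i+t,\ u_j\cdot z<b_j+t\text{ for all }j>i\}.
\end{align*}
For each $t$, the layers $T_{t,i}$ partition $P_t\setminus P_{t-1}$.

\begin{prop}\label{layers}
For $m\ge0$,
\[
H(X_{P_0}\mid Y_{P_m})=\sum_{t=1-\rho}^m\sum_i\sum_{z\in T_{t,i}}\bigl(\eta_z-a\mathbf 1_{t>0}\bigr),
\]
where $\psi_{u_i}(t)\le\eta_z\le a$ for $z\in T_{t,i}$. Moreover, $\eta_z\le\psi^R_{u_i}(t)$ provided that
\begin{equation}\label{deep}
u_j\cdot z'\le b_j-\rho\quad\text{for all }j\ne i\text{ and all }z'\text{ within distance }R\text{ of }z.
\end{equation}
\end{prop}

\begin{proof}
Expanding $H(X_{P_0},Y_{P_m})$ in two ways gives
\[
H(X_{P_0}\mid Y_{P_m})=H(Y_{P_m}\mid X_{P_0})-a|P_m\setminus P_0|.
\]
The family $Y_{P_{-\rho}}$ is determined by $X_{P_0}$. Order $P_m\setminus P_{-\rho}$ by $t$, then by $i$, and inside $T_{t,i}$ by $\prec_{u_i}$. Let $\eta_z$ be the entropy of $Y_z$ given $X_{P_0}$, $Y_{P_{-\rho}}$ and the earlier variables $Y_{z'}$. The chain rule gives the formula.

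Let $z\in T_{t,i}$. The points of $P_{t-1}$, and those of $T_{t,j}$ with $j<i$, satisfy $u_i\cdot z'<b_i+t$. So every $Y_{z'}$ in the condition has $z'\prec_{u_i}z$. Every $X_{z'}$ in the condition has $u_i\cdot z'\le b_i$. Hence $\eta_z\ge\psi_{u_i}(t)$. Under \eqref{deep}, the condition contains all the variables of these two kinds within distance $R$ of $z$. This gives the last claim.
\end{proof}

For a rational polytope $K$ put $c_\tau(K)=\sum_i\alpha_i\varphi(u_i)$.

\begin{prop}\label{local}
The flux is finite in every direction. Let $K$ be a rational polytope, and let $E_n\subset\Z^d$ have diameter $O(n)$. Suppose that for every $r$, and all large $n$, the set $E_n$ contains all lattice points within distance $r$ of $nK$. Then
\[
n^{1-d}H(X_{nK}\mid Y_{E_n})\to c_\tau(K).
\]
\end{prop}

\begin{proof}
Take $b_i=\lfloor n\beta_i\rfloor$, so that $P_0=nK\cap\Z^d$. The lattice $u_i^\perp\cap\Z^d$ has covolume $|u_i|$ in $u_i^\perp$. So for fixed $t$ and $R$ we have $|T_{t,i}|=(\alpha_i+o(1))n^{d-1}$, and all but $o(n^{d-1})$ points of $T_{t,i}$ satisfy \eqref{deep}. Apply proposition \ref{layers}, and let $n\to\infty$ and then $R\to\infty$. For fixed $m$ we get
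\begin{equation}\label{fixedm}
n^{1-d}H(X_{nK}\mid Y_{P_m})\to\sum_i\alpha_i\varphi_m(u_i).
\end{equation}
The right side is nonnegative, and each of its terms is nonincreasing in $m$. So each term is bounded below. Every primitive vector is a facet normal of some rational polytope, so the flux is finite.

For fixed $m$, the set $P_m$ lies within a bounded distance of $nK$, and hence $P_m\subset E_n$ for large $n$. By \eqref{fixedm}, the upper limit in question is at most $c_\tau(K)$.

On the other hand, $E_n\subset P_{\lambda n}$ for some integer $\lambda$ and all large $n$. For $t\le\lambda n$ we have $|T_{t,i}|\le\Lambda n^{d-1}$, where $\Lambda$ depends only on $K$ and $\lambda$. Also $\sum_{t>m}(a-\psi_u(t))=\varphi_m(u)-\varphi(u)$. Splitting the sum in proposition \ref{layers} at $t=m$, we obtain
\[
\liminf_n n^{1-d}H(X_{nK}\mid Y_{P_{\lambda n}})\ge\sum_i\alpha_i\varphi_m(u_i)-\Lambda\sum_i\bigl(\varphi_m(u_i)-\varphi(u_i)\bigr).
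\]
Let $m\to\infty$.
\end{proof}

The constant $\Lambda$ grows with $\lambda$, so this argument does not allow us to condition on the whole image. For cubes we can use concavity instead.

\begin{prop}\label{cube}
For $Q=[-\lambda,\lambda]^d$ with $\lambda$ a positive integer,
\[
\liminf_n n^{1-d}H(X_{nQ}\mid Y)\ge c_\tau(Q).
\]
\end{prop}

\begin{proof}
Choose $\rho$ for the normals $\pm e_i$, and put $\delta_i=\varphi(e_i)+\varphi(-e_i)$. Let $B$ be a box of $n_1\times\dots\times n_d$ lattice points, with all $n_j\ge2\rho$. Put $f(n_1,\dots,n_d)=H(X_B\mid Y)$. Submodularity, applied to $B$ and $B+e_j$, shows that $f$ is concave in $n_j$.

Fix $i$ and $m$, and write $F^+=F+[-m,m]^d$. Let $B_l$ be the box with side $n_i$ in direction $i$ and side $ln_j$ in each direction $j\ne i$. It is a union of $l^{d-1}$ translates of $B$, so
\[
l^{d-1}H(X_B\mid Y_{B^+})\ge H(X_{B_l}\mid Y_{B_l^+}).
\]
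Apply proposition \ref{layers} with $P_0=B_l$. Since $n_i\ge2\rho$, each layer in the sum with normal $\pm e_i$ has $l^{d-1}\prod_{j\ne i}n_j+o(l^{d-1})$ points. The other layers have $o(l^{d-1})$ points. Letting $l\to\infty$, we get
\[
H(X_B\mid Y_{B^+})\ge\bigl(\varphi_m(e_i)+\varphi_m(-e_i)\bigr)\prod_{j\ne i}n_j.
\]
Now let $m\to\infty$ with $B$ fixed. This gives $f\ge\delta_i\prod_{j\ne i}n_j$. By proposition \ref{concave}, for large $n$,
\[
H(X_{nQ}\mid Y)\ge(2\lambda n+1-2\rho)^{d-1}\sum_i\delta_i.
\]
It remains to note that $c_\tau(Q)=(2\lambda)^{d-1}\sum_i\delta_i$.
\end{proof}

\begin{prop}\label{global}
For every rational polytope $K$, $n^{1-d}H(X_{nK}\mid Y)\to c_\tau(K)$.
\end{prop}

\begin{proof}
Take a cube $Q\supset K$ as in proposition \ref{cube}, and put $E_n=2nQ\cap\Z^d$. We have $H(X_{nQ}\mid X_{nK},Y)\le H(X_{nQ}\mid X_{nK},Y_{E_n})$. By the chain rule,
\[
0\le H(X_{nK}\mid Y_{E_n})-H(X_{nK}\mid Y)\le H(X_{nQ}\mid Y_{E_n})-H(X_{nQ}\mid Y).
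\]
The right side is $o(n^{d-1})$ by propositions \ref{local} and \ref{cube}. Now apply proposition \ref{local} to $K$.
\end{proof}

The condition $Y$ does not depend on $K$. So $c_\tau$ is nonnegative and nondecreasing under inclusion, and proposition \ref{monotone} justifies the following definition.

\begin{deff}
The Newton body $N(\tau)$ is the compact convex subset of $\R^d$ whose support function equals the flux $\varphi$ on primitive vectors.
\end{deff}

In particular, $c_\tau(K)=\Per(K,N(\tau))$.

\begin{prop}\label{additive}
$N(\sigma\circ\tau)=N(\sigma)+N(\tau)$.
\end{prop}

\begin{proof}
Fix a primitive $u$, and indicate the automaton by a superscript. We first show that
\begin{equation}\label{sub}
\varphi^{\sigma\tau}(u)\le\varphi^\sigma(u)+\varphi^\tau(u).
\end{equation}
Choose an integer $\rho\ge1$ that bounds $|u\cdot\pi(s)|$ on the memory sets of all three automata, and choose $w\in\Z^d$ with $u\cdot w=1$. Let $B$ be a box of side $l$ with respect to a basis of the lattice $u^\perp\cap\Z^d$. Put $D_m=B+\{tw:t\in\Z,\ -\rho<t\le m\}$. Then
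\[
H(Z_{D_{2m}}\mid X_W)\le H(Y_{D_m}\mid X_W)+H(Z_{D_{2m}}\mid X_W,Y_{D_m}).
\]
Expand the three entropies by the chain rule in the order $\prec_u$. On the left, the term of $z$ is at least $\psi_u^{\sigma\tau}(u\cdot z)$.

On the right, we may add to the conditions all $Y_{z'}$ and $Z_{z'}$ with $u\cdot z'\le-\rho$, since $X_W$ determines them. Fix $m$ and $R$. For all but $o(|B|)$ points $z\in D_{2m}$, every lattice point within distance $R$ of $z$ lies in $B+\Z w$. The term of such a point in the first entropy, if it has one, is at most $\psi_u^{\tau,R}(u\cdot z)$. Its term in the second is at most $\psi_u^{\sigma,R}(u\cdot z-m)$. Divide by $|B|$, and let $l\to\infty$ and then $R\to\infty$:
\[
\sum_{t\le2m}\psi_u^{\sigma\tau}(t)\le\sum_{t\le m}\psi_u^\tau(t)+\sum_{t\le m}\psi_u^\sigma(t).
\]
Subtracting $2am$ and letting $m\to\infty$ gives \eqref{sub}.

Now let $K$ be a rational polytope with $u$ among its facet normals, and let $K'$ be a rational polytope in the interior of $K$. For large $n$, $X_{nK}$ determines $Y_{nK'}$. Since $Y$ determines $Z$,
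\begin{align*}
H(X_{nK}\mid Z)&=H(Y_{nK'}\mid Z)+H(X_{nK}\mid Y_{nK'},Z)\\
&\ge H(Y_{nK'}\mid Z)+H(X_{nK}\mid Y).
\end{align*}
By proposition \ref{global}, $c_{\sigma\tau}(K)\ge c_\sigma(K')+c_\tau(K)$. Letting $K'\to K$, we get
\[
\sum_i\alpha_i\bigl(\varphi^{\sigma\tau}(u_i)-\varphi^\sigma(u_i)-\varphi^\tau(u_i)\bigr)\ge0.
\]
By \eqref{sub} no term is positive, so all the terms vanish.
\end{proof}

\begin{theor}\label{body}
Let $G$ be a countable amenable group, $\pi:G\to\Z^d$ a surjective homomorphism with $d\ge1$, and $A$ a finite alphabet. For all surjective cellular automata $\sigma,\tau$ on $A^G$:
\begin{enumerate}
\item $N(\sigma\circ\tau)=N(\sigma)+N(\tau)$;
\item $n^{1-d}H(X_{nK}\mid Y)\to\Per(K,N(\tau))$ for every convex body $K$;
\item $N(\tau)\subset a\conv\pi(S)$ for every memory set $S$ of $\tau$;
\item if $\tau$ is reversible, then $N(\tau)$ is a point and $N(\tau\sigma\tau^{-1})=N(\sigma)$.
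\end{enumerate}
\end{theor}

\begin{proof}
(1) is proposition \ref{additive}. For (2), approximate $K$ from inside and from outside by rational polytopes, and use propositions \ref{global} and \ref{convex}. Statement (3) follows from \eqref{vanish} and $\psi_u\le a$. It gives $N(\mathrm{id})=\{0\}$, so (4) follows from (1).
\end{proof}

\section{Examples and consequences}\label{s:ex}

From now on $G=\Z^d$.

Let first $d=1$ and $S=\{0,\dots,r\}$. The right Welch index $w_+$ is the largest size of a family of words $v'$ of equal length such that, for some word $v$ of length $r$, all the words $vv'$ have the same image. The left index $w_-$ is defined symmetrically. For surjective $\tau$ both are finite, and $w_-w_+\deg\tau=|A|^r$; see \cite{Hed}, section 14.

\begin{prop}
For surjective $\tau$ as above, $N(\tau)=[\log w_-,\ ar-\log w_+]$. The length of this segment is $\log\deg\tau$.
\end{prop}

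\begin{proof}
Let $J_m$ be the number of ways to refill $x$ on $[1,m+r]$ without changing $\tau(x)$ on $(-r,m]$. By the chain rule,
\[
\sum_{t\le m}\psi_1(t)=H(Y_{(-r,m]}\mid X_{(-\infty,0]})=a(m+r)-\E\log J_m.
\]
We have $J_m\le w_+$, with equality if $x|_{[1,m+r]}$ ends with a word $vv'$ from a largest family. Almost surely this happens for some $m$. If $J_m=w_+$, then the $|A|w_+$ one-letter extensions of the refillings fall into $|A|$ classes according to the next letter of the image. Each class has at most $w_+$ elements, so $J_{m+1}=w_+$. Thus $J_m\to w_+$ almost surely, and $\varphi(1)=ar-\log w_+$. The same argument for $H(Y_{[-m,-1]}\mid X_{[0,\infty)})$ gives $\varphi(-1)=-\log w_-$.
\end{proof}

\begin{deff}
An automaton is permutive if, for each vertex $s$ of $\conv S$, its rule is a bijective function of the letter at $s$ whenever the other letters are fixed. An automaton with alphabet $\F_q^k$ is linear if $\tau(x)(z)=\sum_sM_sx(z+s)$ for some matrices $M_s$. Its symbol is the matrix of Laurent polynomials $M=\sum_sM_s\xi^s$.
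\end{deff}

Permutive automata are pre-injective, and so are linear automata with $\det M\ne0$. Hence both are surjective.

\begin{prop}\label{linear}
If $\tau$ is permutive, then $N(\tau)=a\conv S$. If $\tau$ is linear and $\det M\ne0$, then $N(\tau)$ is $\log q$ times the Newton polytope of $\det M$.
\end{prop}

\begin{proof}
Let $\tau$ be permutive, and let $s$ be the $\prec_u$-largest element of $S$. It is a vertex of $\conv S$. If $u\cdot(z+s)>0$, no variable in the condition defining $\psi_u(u\cdot z)$ depends on $x(z+s)$, so $\psi_u(u\cdot z)=a$. With \eqref{vanish}, this gives $\varphi(u)=a\,u\cdot s$.

In the linear case, both sides of the claimed equality turn products of matrices into Minkowski sums. They agree on diagonal matrices, since the coordinates are then independent and each is permutive. They equal $\{0\}$ on permutation matrices and elementary transvections, which have finite order. By Gaussian elimination with denominators cleared, there is a product $M'$ of nonsingular matrices of these three kinds such that $M'M$ is diagonal. Subtracting support functions gives the claim for $M$.
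\end{proof}

\begin{prop}
Let $d\ge2$.
\begin{enumerate}
\item The monoid of surjective automata on $A^{\Z^d}$ is not generated by the reversible automata together with finitely many others.
\item If $\tau$ is surjective and $N(\tau)$ is not a point, then the transformation $\tau$ of $(A^{\Z^d},\nu)$ has infinite entropy.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Identify $A$ with a cyclic group. For $v\ne0$, the automaton $x(z)+x(z+v)$ has the segment $[0,av]$ as its body. In any factorization of it into surjective automata, some factor must have as its body a nondegenerate segment parallel to $v$. Such a factor is not reversible, and there are infinitely many directions $v$.

(2) The entropy of $\tau$ with respect to the partition by $x|_F$ is the entropy of $x|_F$ given all $\tau^j(x)|_F$ with $j\ge1$. This is at least $H(X_F\mid Y)$, which tends to infinity along cubes by theorem \ref{body}.
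\end{proof}

Our last example uses the stochastic six-vertex model with parameters $b_1,b_2$. In this model paths go up and to the right in a quadrant of the square grid, with at most one path on each edge. A path enters at the bottom of every column, and none enters from the left. Two paths entering a vertex leave it by both outgoing edges. A lone path entering from below continues upward with probability $b_1$. A lone path entering from the left continues to the right with probability $b_2$. The choices are independent.

\begin{theor}[Borodin, Corwin, Gorin]\label{bcg}
Let $b_1=2/3$ and $b_2=1/3$, and let $k,l$ be positive integers. The number of paths that leave through the top of the corner rectangle with $kn$ columns and $ln$ rows, divided by $n$, converges in probability to
\[
\mathcal H(k,l)=\max_{0\le s\le1}\Bigl(\frac{2s}{1+s}\,k-sl\Bigr)=
\begin{cases}
0,&k/l\le1/2,\\
(\sqrt{2k}-\sqrt l)^2,&1/2<k/l<2,\\
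k-l,&k/l\ge2.
\end{cases}
\]
\end{theor}

\begin{proof}
See \cite{BCG}, theorem 1.1. The equality of the two expressions follows by differentiation in $s$.
\end{proof}

Let $\Gamma$ be the subgroup of order three in $GL_2(\F_2)$. It permutes the three nonzero vectors of $\F_2^2$ transitively. Take $A=\Gamma\times\F_2^2$, write $x(z)=(\gamma_z,p_z,q_z)$ for $z\in\Z^2$, and put
\begin{equation}\label{lensrule}
\tau(x)(z)=\bigl(\gamma_z,\ (p_{z+e_1},q_{z+e_2})+\gamma_z(p_z,q_z)\bigr).
\end{equation}
The passage from ranks to paths in the next proof is a case of the known link between Bruhat cells over finite fields, Hecke algebras and particle systems; compare \cite{Buf}.

\begin{prop}\label{lens}
The automaton \eqref{lensrule} is surjective, and
\[
N(\tau)=\Bigl\{(s,t)\in[0,1]^2:\ t\le\frac{2s}{1+s},\ \ s\le\frac{2t}{1+t}\Bigr\}.
\]
\end{prop}

\begin{proof}
Regard $p_z$ and $q_z$ as labels of the edges entering $z$ from the left and from below. Given $\gamma$, call a labelling a solution if $(p_{z+e_1},q_{z+e_2})=\gamma_z(p_z,q_z)$ for all $z$. No nonzero solution has finite support, as one sees at a point of the support that maximizes $z_1+z_2$. So $\tau$ is pre-injective, and hence surjective.

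Given $Y$, we know $\gamma$, and the labelling is Haar distributed on a coset of the group of solutions. So the entropy of a finite set of labels given $Y$ is the expected dimension of the space of their values on solutions. In a solution, the labels entering a rectangle determine those inside it and those leaving it. The entering labels can be prescribed freely. Indeed, complete these edges to an infinite staircase cut with diagonal ends, and propagate in both directions using the invertibility of $\gamma_z$.

For a rectangle with $k$ columns and $l$ rows, let $r(k,l)$ be the entropy of the labels leaving at the top, given $Y$ and the labels entering from the left. It is the expected rank of the map from bottom labels to top labels when the left labels are zero.

\emph{Step 1: $r(kn,ln)/n\to\mathcal H(k,l)$.} Process the vertices of the rectangle one at a time, each after its left and lower neighbours. Keep a list of the edges of the current cut, ordered from upper left to lower right. It starts as the left and bottom edges, and ends as the top and right edges. Let $V$ be the space of labellings of the cut by solutions with zero left labels. Call an edge occupied if it carries the first nonzero coordinate of some vector of $V$. At the start, exactly the bottom edges are occupied. At the end, the number of occupied top edges is the rank in question.

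Processing $z$ replaces two adjacent coordinates (left, bottom) by (top, right) through an invertible map. The other edges keep their status. Consider the vectors of $V$ that vanish before the two coordinates, and let $U\subset\F_2^2$ be the space of their values on these coordinates. The number of occupied edges among the two is $\dim U$, both before and after the step. If $\dim U=1$, the new $U$ is uniform among the three lines, independently of the earlier steps. Two of these lines have a nonzero top coordinate, so the top edge becomes occupied with probability $2/3$. Thus the occupied edges form the model of theorem \ref{bcg}. The claim follows by bounded convergence.

\emph{Step 2: the triangle $T$ with vertices $(0,0)$, $(0,l)$, $(k,l)$ satisfies $\Per(T,N(\tau))=l+\mathcal H(k,l)$.} Let $B=[0,kn)\times[0,ln)$. The left and top labels of $B$ are stored in cells of $nT$. So $H(X_{nT}\mid Y)\ge ln+r(kn,ln)$, which gives one inequality.

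For the other, fix $m$ and let $n$ be a multiple of $m$. For $0\le j<n/m$ let $B_j$ be the $km\times lm$ rectangle with lower left corner $jm(k,l)$. Reveal the left labels of $B$, and then the top labels of $B_0,B_1,\dots$ in turn. By induction, after the top labels of $B_j$ are revealed, all labels entering the part of $B$ above $B_j$ are known. So are the labels leaving that part, and these include the left labels of $B_{j+1}$. Hence each step costs at most $r(km,lm)$. The parts above the $B_j$ contain all lattice points of $(0,lm)+(n-2m)T$. Therefore
\[
H(X_{(n-2m)T}\mid Y)\le ln+\frac nm\,r(km,lm).
\]
Divide by $n$, and let $n\to\infty$ and then $m\to\infty$.

\emph{Step 3.} Write $h=h_{N(\tau)}$. By \eqref{vanish}, $h(-e_i)\le0$. Also $\psi_{e_i}(t)=0$ for $t<0$, and $\psi_{e_i}(0)\le1$ because only one label is unknown. So $h(e_i)\le1$. An $n\times n$ square has entropy $2n$ given $Y$, so these four values of $h$ sum to $2$. Hence $h(-e_i)=0$ and $h(e_i)=1$.

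The area vectors of $T$ are $(-l,0)$, $(0,k)$ and $(l,-k)$. Step 2 and the substitution $t=(1-s)/(1+s)$ give
\[
h(l,-k)=l-k+\mathcal H(k,l)=\max_{0\le t\le1}\Bigl(\frac{2t}{1+t}\,l-tk\Bigr).
\]
This is the support function of the stated lens at $(l,-k)$. Exchanging the two axes and the two labels preserves $\Gamma$, so the reflected triangle gives the same agreement at $(-k,l)$.

Finally, $h(l,-k)=0$ for $k\ge2l$, and $h(l,-k)=l-k$ for $l\ge2k$. If a support function is linear on an open cone, its gradient there belongs to the set. So $N(\tau)$ contains $(0,0)$ and $(1,1)$, and it lies in $[0,1]^2$. The lens has the same properties, and they determine $h$ on the two remaining quadrants.
\end{proof}

By proposition \ref{convex}(4), a composition of surjective automata in which \eqref{lensrule} takes part never has a polytope as its body. In particular, it never equals a composition of reversible and permutive automata.

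\section{Kolmogorov complexity and the Newton body}\label{s:main}

In this section $d\ge2$, and $\tau$ is a surjective automaton on $A^{\Z^d}$ with a memory set $S$ containing $0$.

\begin{prop}\label{uniform}
For a convex body $K$ we have $C(x|_{nK}\mid\tau(x))=O(n^{d-1})$, uniformly in $x$.
\end{prop}

\begin{proof}
Let $F=nK\cap\Z^d$. Suppose two words on $F-S+S$ agree outside $F$ and have the same image on $F-S$. They extend to configurations that agree outside $F$ and have the same image, so they are equal by theorem \ref{goe}. Thus $x|_F$ can be found by exhaustive search from $\tau(x)$ and the $O(n^{d-1})$ letters of $x$ on $(F-S+S)\setminus F$.
\end{proof}

\begin{prop}\label{random}
Let $K$ be a rational polytope, and let $E_n$ be the set of lattice points within distance $\sqrt n$ of $nK$. For every Martin-L\"of random $x$,
\[
n^{1-d}C(x|_{nK}\mid\tau(x)|_{E_n})\to\Per(K,N(\tau)).
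\]
\end{prop}

\begin{proof}
Write $F=nK\cap\Z^d$, $E=E_n$ and $c=\Per(K,N(\tau))$. Put $I_n=-\log\Pr(X_F\mid Y_E)$. By proposition \ref{local}, $n^{1-d}\E I_n\to c$. We first show that for every $\varepsilon>0$
\begin{equation}\label{conc}
\sum_n\Pr\bigl(|I_n-\E I_n|>\varepsilon n^{d-1}\bigr)<\infty.
\end{equation}

Put $D=\{z\in E:z+S\not\subset F\}$ and $D'=D+S$. Then $|D'|=O(n^{d-1/2})$. The word $Y_{E\setminus D}$ is a function of $X_F$, and $Y_D$ is a function of $X_{D'}$. Both $X_F$ and $Y_E$ are uniformly distributed. So Bayes' formula and the independence of the letters of $x$ give
\[
I_n=I_n'-a|E\setminus F|,\qquad\text{where }I_n'=-\log\Pr(Y_D\mid X_{F\cap D'}).
\]

We compare $I'_n$ with $f_n=C(Y_D\mid X_{F\cap D'})$, which is a function of the letters of $x$ on $D'$. Changing one of these letters changes at most $|S|+1$ letters of the two words. Such a change is described by $O(\log n)$ bits, so it changes $f_n$ by $O(\log n)$. By proposition \ref{tools}, there is $\kappa>0$ such that for large $n$
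\[
\Pr\bigl(|f_n-\E f_n|>\varepsilon n^{d-1}/3\bigr)\le2\exp\bigl(-\kappa n^{d-3/2}/\log^2n\bigr).
\]
This is summable, since $d\ge2$. By proposition \ref{coding}, we always have $I_n'\ge f_n-O(1)$, and $\Pr(I_n'>f_n+t)=O(n^d2^{-t})$. In particular $|\E I_n'-\E f_n|=O(\log n)$. Taking $t=\varepsilon n^{d-1}/3$, we obtain \eqref{conc}.

Now take rationals $c_1<c<c_2$, and consider the sets
\[
O_n=\{x:I_n>c_2n^{d-1}\}\cup\{x:C(x|_F\mid\tau(x)|_E)<c_1n^{d-1}\}.
\]
They are effectively open uniformly in $n$. Their measures are summable by \eqref{conc} and proposition \ref{coding}(1). So a Martin-L\"of random $x$ lies outside $O_n$ for all large $n$. For these $n$, proposition \ref{coding}(2) gives
\[
c_1n^{d-1}\le C(x|_F\mid\tau(x)|_E)\le I_n+O(1)\le c_2n^{d-1}+O(1).\qedhere
\]
\end{proof}

\begin{prop}\label{mean}
Let $K$ be a convex body. Put $\zeta_n(x)=n^{1-d}C(x|_{nK}\mid\tau(x))$ and $c=\Per(K,N(\tau))$. Then $\limsup\zeta_n(x)\le c$ for every Martin-L\"of random $x$, with equality almost everywhere, and $\zeta_n\to c$ in $L^1(\nu)$.
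\end{prop}

\begin{proof}
Let $K'\supset K$ be a rational polytope, and let $E_n'$ be its sets from proposition \ref{random}. Then
\[
C(x|_{nK}\mid\tau(x))\le C(x|_{nK'}\mid\tau(x)|_{E_n'})+O(1).
\]
Applying proposition \ref{random} and letting $K'\to K$, we get the bound on the upper limit.

Almost every $x$ is Martin-L\"of random, and the $\zeta_n$ are uniformly bounded by proposition \ref{uniform}. Hence $\E(\zeta_n-c)^+\to0$. By proposition \ref{coding}(1) and theorem \ref{body}, $\liminf\E\zeta_n\ge c$. Therefore
\[
\E|\zeta_n-c|=2\E(\zeta_n-c)^+-\E(\zeta_n-c)\to0.
\]
Some subsequence of $\zeta_n$ then converges to $c$ almost everywhere, which gives the equality.
\end{proof}

Together with theorem \ref{body}, propositions \ref{random} and \ref{mean} prove our main result.

\begin{theor}\label{main}
Let $d\ge2$, let $A$ be a finite alphabet, and let $\nu$ be the uniform Bernoulli measure on $A^{\Z^d}$. Every surjective cellular automaton $\tau$ on $A^{\Z^d}$ has a nonempty compact convex set $N(\tau)\subset\R^d$ with the following properties, where complexities are conditional on $n$ and on the domains of the words.
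\begin{enumerate}
\item $N(\sigma\circ\tau)=N(\sigma)+N(\tau)$ for all surjective automata $\sigma$ and $\tau$.
\item For every convex body $K$,
\[
\frac{C(x|_{nK}\mid\tau(x))}{n^{d-1}}\longrightarrow d\,V(K,\dots,K,N(\tau))\quad\text{in }L^1(\nu).
\]
The upper limit of the left side is at most the right side for every Martin-L\"of random $x$, and equals it for $\nu$-almost every $x$.
\item If $K$ is a rational polytope and $E_n$ is the set of lattice points within distance $\sqrt n$ of $nK$, then for every Martin-L\"of random $x$
\[
\lim_{n\to\infty}\frac{C(x|_{nK}\mid\tau(x)|_{E_n})}{n^{d-1}}=d\,V(K,\dots,K,N(\tau)).
\]
\end{enumerate}
\end{theor}

\end{document}
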